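# Multilevel Diversity Coding with Secure Regeneration over Unequal Links: Separate Coding Can Lose a Factor of $\log d/\log\log d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Liu, Tian and Shen proved that separate coding minimizes the repair bandwidth of multilevel diversity coding with secure regeneration (MDC-SR) when all repair links have the same bandwidth. This paper studies how much of that theorem survives when the links differ. The system has $n=d+1$ nodes and unconstrained storage, and each pair of nodes has its own bandwidth, equal in the two directions. The loss of separate coding is the factor by which the bandwidths must grow for it to match an arbitrary code.

Without an eavesdropper, the worst-case loss is at most $2$. With any fixed number $\ell\ge1$ of eavesdropped nodes, it is $\Theta(\log d/\log\log d)$, and with $L$ messages it approaches the trivial upper bound $L$ as $d$ grows. A bound of $O(\log^2 d)$ holds uniformly in $\ell$. None of the results assumes that codes are linear.

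## I. Introduction

In symmetrical multilevel diversity coding, independent messages are stored on $n$ nodes so that the $k$th message can be read from any $k$ of them. The basic question is whether anything is lost by encoding each message on its own. Roche, Yeung and Hau [2] showed that nothing is lost in the sum rate. Yeung and Zhang [3] extended this to the entire rate region, in which the nodes have arbitrary sizes. The same two steps were later taken in the presence of an eavesdropper, by Balasubramanian et al. [4] and by Jiang, Marukala and Liu [5].

Regenerating codes [6] add the requirement that a failed node be rebuilt from a limited download from each of $d$ helpers. Secure regenerating codes (SRCs) must also hide the message from anyone who observes the repair of $\ell$ nodes [7], [8]. Tian and Liu [9] combined regeneration with multilevel diversity coding and found that mixing messages can help in the interior of the storage-bandwidth tradeoff. It does not help at the minimum-bandwidth-regenerating (MBR) point. This was proved without secrecy in [10], and for the MDC-SR problem by Shao, Liu, Tian and Shen [1]; see also [11].

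These multilevel results on regeneration give every link the same bandwidth, and the exchange lemma of [1] depends on that symmetry. Later progress on secure and exact-repair tradeoffs, such as [12]–[14], concerns one message and equal links. Ernvall et al. [15] allow unequal links and secrecy, again for one message. Thus [1] is the analogue of the sum-rate theorems [2], [4]. The full-region theorems [3], [5] suggest that it might extend to unequal links, at least up to a constant factor.

We show that it does not, and we find the exact order of the failure for each fixed $\ell$. We take $n=d+1$, the case to which the converse of [1] is reduced. Storage is unconstrained, and the link bandwidths are arbitrary but equal in the two directions. For $\ell=0$, separate coding loses a factor of at most $2$. For every fixed $\ell\ge1$, its worst-case loss is $\Theta(\log d/\log\log d)$. Hence unequal resources, regeneration and secrecy together produce an unbounded loss, although no two of them do. We know of no earlier bound for this setting beyond elementary ones.

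The lower bound comes from a code that encrypts all the messages with the same keys. The ciphertexts are placed so that the eavesdropper can reach only one use of each key. Savings from sharing several secrets together are known in other settings [16]. Here they arise with one common secrecy threshold and perfect joint secrecy. The upper bound converts an arbitrary code into separate codes. Its main difficulty is that one division of the bandwidth must work for every position of the eavesdropper.

Section II defines the problem, Section III states the results, and Section IV proves them. Section V lists what remains open.

*Notation.* We write $[a:b]=\{a,\ldots,b\}$ and $y^+=\max\{y,0\}$, and $\mathbf e_k$ is the $k$th unit vector. Random variables are set in sans-serif type. The *size* of a random variable is the logarithm of the cardinality of its alphabet. The letter $\mathcal E$ always denotes a set of $\ell$ nodes.

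## II. The MDC-SR Problem with Unequal Links

Let $n=d+1$ and $0\le\ell<d$. The messages $\mathsf M=(\mathsf M_{\ell+1},\ldots,\mathsf M_d)$ and a key are mutually independent and uniform on finite sets. In a *code*, node $i$ stores a function $\mathsf W_i$ of the messages and the key. It sends a function $\mathsf S_{i\to j}$ of $\mathsf W_i$ when node $j$ is repaired. Write $\mathsf W_{\mathcal A}=(\mathsf W_i:i\in\mathcal A)$ and $\mathsf S_{\to j}=(\mathsf S_{i\to j}:i\ne j)$. The requirements are those of [1]:

- *message recovery:* $\mathsf M_k$ is a function of $\mathsf W_{\mathcal A}$ whenever $|\mathcal A|=k$;
- *node regeneration:* $\mathsf W_j$ is a function of $\mathsf S_{\to j}$ for every $j$;
- *repair secrecy:* $I(\mathsf M;(\mathsf S_{\to j}:j\in\mathcal E))=0$ for every $\mathcal E$.

A *profile* is a nonnegative array $\boldsymbol\beta=(\beta_{ij})_{i\ne j}$. It is *reciprocal* if $\beta_{ij}=\beta_{ji}$. Let $\mathbf B=(B_{\ell+1},\ldots,B_d)\ge0$. The pair $(\mathbf B,\boldsymbol\beta)$ is *achievable* if, for some $\tau>0$, there is a code in which each $\mathsf M_k$ has size at least $\tau B_k$ and each $\mathsf S_{i\to j}$ has size at most $\tau\beta_{ij}$. Let $\mathcal R$ be the closure of the set of achievable pairs. Codes can be run side by side, so $\mathcal R$ is a closed convex cone.

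*Separate coding* divides each link among the messages and uses an arbitrary SRC for each message. Its *loss* at $(\mathbf B,\boldsymbol\beta)\in\mathcal R$ is

$$
\gamma(\mathbf B,\boldsymbol\beta):=\inf\Big\{\gamma\ge0:\ \sum_k\boldsymbol\beta^{(k)}\le\gamma\boldsymbol\beta\ \text{ for some profiles with }(B_k\mathbf e_k,\boldsymbol\beta^{(k)})\in\mathcal R\Big\}.
$$

The profiles $\boldsymbol\beta^{(k)}$ need not be reciprocal or proportional to $\boldsymbol\beta$. The worst-case loss is

$$
\Gamma(d,\ell):=\sup\{\gamma(\mathbf B,\boldsymbol\beta):(\mathbf B,\boldsymbol\beta)\in\mathcal R,\ \boldsymbol\beta\text{ reciprocal}\}.
$$

When all $\beta_{ij}$ equal $\beta$, Theorem 1 of [1] gives

$$
\beta\ge\sum_{k=\ell+1}^d\frac{B_k}{\sum_{t=\ell+1}^k(d+1-t)}.
$$

Separate use of the codes of [8] meets this bound, so nothing is lost on equal links.

For any profile, if $\mathbf B$ has $L$ nonzero entries, then

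$$
\gamma(\mathbf B,\boldsymbol\beta)\le L. \tag{1}
$$

Indeed, each message can use its own copy of the joint code, with the other messages treated as part of the key.

## III. Main Results

**Theorem 1.** *For $n=d+1$ nodes, reciprocal profiles and unconstrained storage, the following hold.*

1. *$\Gamma(d,0)\le2$ for all $d$, and $\Gamma(d,0)\ge11/10$ for $d\ge6$.*
2. *For each fixed $\ell\ge1$, as $d\to\infty$,*
$$
(1-o(1))\frac{\ln d}{\ln\ln d}\ \le\ \Gamma(d,\ell)\ \le\ (16\ell+20+o(1))\frac{\ln d}{\ln\ln d}. \tag{2}
$$
3. *For all $0\le\ell<d$, $\ \Gamma(d,\ell)\le16\ln(4n)\log_2(16n)$.*

The lower bound in (2) follows from an explicit family of codes.

**Theorem 2.** *Let $\ell\ge1$, $L\ge2$ and $x\ge2$ be integers, and let $n=d+1\ge24\ell L^3x^L$. There are a reciprocal profile $\boldsymbol\beta$ and a vector $\mathbf B$ with $L$ nonzero entries such that a linear code achieves $(\mathbf B,\boldsymbol\beta)$ and*

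$$
\gamma(\mathbf B,\boldsymbol\beta)\ge L\,\frac{x-1}{x+2L}. \tag{3}
$$

Letting $x\to\infty$ shows that (1) cannot be improved.

**Corollary 1.** *For any $\ell\ge1$ and $L\ge2$, the supremum of the loss over all $d$, all reciprocal profiles and all $\mathbf B$ with $L$ nonzero entries is exactly $L$.*

Our converse arguments use secrecy only through $I(\mathsf M;\mathsf W_{\mathcal E})=0$, and our codes satisfy the full repair secrecy requirement. The results therefore also hold when the eavesdropper sees only stored data.

## IV. Proof of the Main Results

The proofs use four ingredients.

**1) Link codes.** To *place* a symbol on the link $\{i,j\}$ is to store it at both $i$ and $j$. All our codes store symbols only in this way, as in repair-by-transfer and fractional repetition codes [17], [18]. A node is repaired by copying its symbols back. Hence $\mathsf S_{\to j}$ coincides with $\mathsf W_j$, and the bandwidth of a link in each direction is the amount placed on it.

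**2) Residual bandwidths.** For $j\notin\mathcal E$, let

$$
\rho_j(\mathcal E):=\sum_{i\notin\mathcal E\cup\{j\}}\beta_{ij}.
$$

**3) The level function.** Let $P_k:=\sum_{t=\ell+1}^kB_t$, with $P_\ell=0$, and put $P:=P_{d+1}:=P_d$. Lay the messages end to end along $(0,P]$ and define

$$
\kappa(p):=\min\{\kappa:P_{\ell+\kappa}\ge p\}\in[1:d-\ell],\qquad p\in(0,P].
$$

The data at position $p$ must be recoverable from any $\ell+\kappa(p)$ nodes.

**4) Ports.** A port describes one way for a node to back up data on its links. A *port* $\pi$ with *owner* $j$ consists of weights $w_\pi(i)\ge0$ for $i\ne j$ and a *capacity* $c_\pi$ with $0<c_\pi\le\sum_iw_\pi(i)$. It is *safe* under $\mathcal E$ if

$$
j\notin\mathcal E\quad\text{and}\quad\sum_{i\notin\mathcal E\cup\{j\}}w_\pi(i)\ge c_\pi.
$$

A *load* $u_\pi\ge0$ on $\pi$ costs $(u_\pi/c_\pi)w_\pi(i)$ on the link $\{i,j\}$. For loads $\mathbf u$ on finitely many ports, let $\Lambda(\mathbf u)$ be the reciprocal profile obtained by adding these costs.

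Let $u_j(\mathcal E)$ be the largest load on a port of $j$ that is safe under $\mathcal E$, or $0$ if there is none. We call $\mathbf u$ *$\kappa$-feasible* if

$$
\sum_{j\in\mathcal A}u_j(\mathcal E)\ge1\quad\text{for all }\mathcal E\text{ and all }\mathcal A\subseteq[1:n]\setminus\mathcal E\text{ with }|\mathcal A|=\kappa.
$$

### A. Technical Lemmas

The first lemma adapts the sum-rate argument of [2], [4]. It uses Han's inequality [19]: for any random variables $(\mathsf W_j:j\in\mathcal X)$ and $\mathsf Z$, the average of $H(\mathsf W_{\mathcal T}|\mathsf Z)/t$ over the $t$-subsets $\mathcal T\subseteq\mathcal X$ is nonincreasing in $t$.

**Lemma 1.** *Let $(\mathbf B,\boldsymbol\beta)\in\mathcal R$, with $\boldsymbol\beta$ not necessarily reciprocal. Let $\mathcal A$ be a set of $a$ nodes disjoint from $\mathcal E$, and let $\sigma\ge\sum_{j\in\mathcal A}\rho_j(\mathcal E)$. Then*

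$$
P_{\ell+a}\le\sigma, \tag{4}
$$

*so $\kappa(p)>a$ for all $p\in(\sigma,P]$. Moreover, for every nonempty set $\mathcal X$ of nodes disjoint from $\mathcal E\cup\mathcal A$,*

$$
\int_{\{p\in(\sigma,P]\,:\ \kappa(p)-a\le|\mathcal X|\}}\frac{dp}{\kappa(p)-a}\ \le\ \max_{j\in\mathcal X}\rho_j(\mathcal E). \tag{5}
$$

*Proof.* First let $\mathbf B$ and $\boldsymbol\beta$ be the exact sizes in a code. Node regeneration gives $H(\mathsf W_j|\mathsf W_{\mathcal E})\le\rho_j(\mathcal E)$.

Put $\mathsf C=\mathsf W_{\mathcal E\cup\mathcal A}$, and let $\mathsf Z_t$ consist of the messages with index at most $\ell+a+t$. By secrecy,

$$
I(\mathsf Z_t;\mathsf C)=I(\mathsf Z_t;\mathsf W_{\mathcal A}|\mathsf W_{\mathcal E})\le\sigma.
$$

Hence

$$
q_t:=H(\mathsf Z_t|\mathsf C)\ \ge\ q'_t:=(P_{\ell+a+t}-\sigma)^+.
$$

Message recovery gives $q_0=0$, which proves (4).

Let $N=|\mathcal X|$, and let $h_{t,s}$ be the average of $H(\mathsf W_{\mathcal T}|\mathsf C,\mathsf Z_s)/t$ over the $t$-subsets $\mathcal T\subseteq\mathcal X$. Since $(\mathsf C,\mathsf W_{\mathcal T})$ determines $\mathsf Z_t$,

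$$
h_{t,t-1}=\frac{q_t-q_{t-1}}t+h_{t,t}.
$$

Han's inequality gives $h_{t,t}\ge h_{t+1,t}$ for $t<N$. Therefore

$$
\max_{j\in\mathcal X}\rho_j(\mathcal E)\ge h_{1,0}\ge\sum_{t=1}^N\frac{q_t-q_{t-1}}t\overset{(a)}\ge\sum_{t=1}^{N-1}\frac{q'_t}{t(t+1)}+\frac{q'_N}N, \tag{6}
$$

where $(a)$ uses summation by parts and $q_t\ge q_t'$. The last expression equals $\sum_t(q'_t-q'_{t-1})/t$. This is the integral in (5), because $q'_t-q'_{t-1}$ is the length of $\{p\in(\sigma,P]:\kappa(p)=a+t\}$.

For the smallest allowed $\sigma$, both (4) and the inequality between the two ends of (6) are homogeneous and continuous in $(\mathbf B,\boldsymbol\beta)$. They remain true when $\mathbf B$ decreases or $\boldsymbol\beta$ increases. They therefore hold on all of $\mathcal R$, and increasing $\sigma$ only weakens them. ∎

The next lemma supplies the single-message codes. It is proved in the Appendix.

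**Lemma 2 (Port lemma).** *If $\kappa\in[1:d-\ell]$ and $\mathbf u$ is $\kappa$-feasible, then $(\mathbf e_{\ell+\kappa},\Lambda(\mathbf u))\in\mathcal R$.*

**Corollary 2.** *Suppose that $\mathbf u(p)$ is $\kappa(p)$-feasible for each $p\in(0,P]$ and that $\int_0^P\Lambda(\mathbf u(p))\,dp\le\gamma\boldsymbol\beta$. Then $\gamma(\mathbf B,\boldsymbol\beta)\le\gamma$.*

*Proof.* The set $\{p:\ell+\kappa(p)=k\}$ is an interval of length $B_k$. Let $\boldsymbol\beta^{(k)}$ be the integral of $\Lambda(\mathbf u(p))$ over it. Since $\mathcal R$ is a closed convex cone, Lemma 2 gives $(B_k\mathbf e_k,\boldsymbol\beta^{(k)})\in\mathcal R$. ∎

We now define the *standard ports* of a reciprocal profile. For node $j$, order the other nodes so that $\beta_{i_1j}\ge\cdots\ge\beta_{i_dj}$.

- For each $t\in[1:\ell]$, the *direct port* with *partner* $i_t$ has weight $\beta_{i_tj}$ on $i_t$, weight zero elsewhere, and capacity $\beta_{i_tj}$.
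- The *pooled port* has weights $\min\{\beta_{ij},b\}$, where $b=\beta_{i_{\ell+1}j}$, and capacity $\sum_{t>\ell}\beta_{i_tj}$. It has no partner.

Ports of capacity zero are omitted. For $j\notin\mathcal E$, a direct port is safe exactly when its partner is outside $\mathcal E$. The pooled port is then always safe, because its weights are at most $b$ and sum to its capacity plus $\ell b$.

Fix an order of the ports of each node by nonincreasing capacity. Under $\mathcal E$, the first safe port of $j$ is called *active*. Let $v_j(\mathcal E)$ be its capacity, or $0$ if $j$ has no safe port. For $j\notin\mathcal E$, the capacities of the safe ports of $j$ sum to at least $\rho_j(\mathcal E)$. Hence

$$
\rho_j(\mathcal E)\le\lambda\,v_j(\mathcal E),\qquad\lambda:=\ell+1. \tag{7}
$$

The *class* of a port $\pi$ is $\lfloor\log_2c_\pi\rfloor$. If $\pi$ is active under some $\mathcal E$, define its *crowd* by

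$$
N_\pi:=\min_{\mathcal E:\ \pi\text{ active}}\#\{\text{ports of the class of }\pi\text{ that are active under }\mathcal E\}\in[1:n].
$$

Different ports may attain this minimum at different sets $\mathcal E$. Even so, few ports with small crowds can be active together.

**Lemma 3 (Crowd lemma).** *Fix $\mathcal E$, a class and a real number $N>0$. At most $2^\ell\lambda^2N$ ports of this class are active under $\mathcal E$ and satisfy $N_\pi\le N$.*

*Proof.* We may assume $N\ge1$. If $\pi$ is ever active, all the ports before it at its node are direct. Let $\mathcal H_\pi$ be the set of their partners. Then $\pi$ is active under a set $\mathcal E'$ exactly when $\mathcal H_\pi\subseteq\mathcal E'$ and $\mathcal E'$ contains neither the owner nor the partner of $\pi$.

For the ports being counted, $\mathcal H_\pi$ is one of the $2^\ell$ subsets of $\mathcal E$. Fix such a subset $\mathcal H$, and let $\Pi$ be the set of counted ports with $\mathcal H_\pi=\mathcal H$. These ports have distinct owners. Divide $\Pi$ into groups by partner, with the pooled ports forming one group.

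Take $\pi\in\Pi$ and a set $\mathcal E'$ that attains $N_\pi$. Then $\mathcal H\subseteq\mathcal E'$. Consider the ports of $\Pi$ that have no partner in $\mathcal E'$. At most $\ell$ of them have their owner in $\mathcal E'$, and the others are active under $\mathcal E'$. So there are at most $N+\ell$ such ports.

These ports include the whole group of $\pi$. Since $\pi$ was arbitrary, every group has at most $N+\ell$ members. At most $\ell$ groups have their partner in $\mathcal E'$, so

$$
|\Pi|\le(\ell+1)(N+\ell)\le\lambda^2N.
$$

Summing over $\mathcal H$ proves the lemma. ∎

### B. The Proof

In the lower bounds we may add isolated nodes, which store nothing, and raise every recovery threshold by their number. Achievability is unaffected. The converse arguments are also unaffected once the isolated nodes are included in every decoding set. It is thus enough to give examples with *at most* the stated number of nodes.

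**Proposition 1.** *$\Gamma(d,0)\le2$, and $\Gamma(d,0)\ge11/10$ for $d\ge6$.*

*Proof.* The theorem of Yeung and Zhang [3] states the following. Suppose that nodes of sizes $R_1,\ldots,R_n$ can store independent messages of sizes $B_k$, with the $k$th recoverable from any $k$ nodes. Then there are $R_j^{(k)}\ge0$ with

$$
\sum_kR_j^{(k)}\le R_j\quad\text{and}\quad\sum_{j\in\mathcal A}R_j^{(k)}\ge B_k\ \text{ whenever }|\mathcal A|=k.
$$

By node regeneration, this applies to any $(\mathbf B,\boldsymbol\beta)\in\mathcal R$ with $R_j=\sum_i\beta_{ij}$.

Encode $\mathsf M_k$ with an MDS code and assign an amount $R_j^{(k)}$ of the codeword to node $j$. Node $j$ places a fraction $\beta_{ij}/R_j$ of this on the link $\{i,j\}$. These are separate codes, and over all $k$ each end of the link places at most $\beta_{ij}$ on it. Thus $\Gamma(d,0)\le2$.

For the lower bound we adapt the familiar three-encoder example against superposition (cf. [20]). Take seven nodes that form three components: a triangle with links of bandwidth $1$, and two pairs with links of bandwidth $2$. Let $B_3=3$ and $B_4=1$. Encode $\mathsf M_3$ into $\mathsf T_1,\ldots,\mathsf T_6$ with a $[6,3]$ MDS code. Place $\mathsf T_1,\mathsf T_2,\mathsf T_3$ on the three links of the triangle. Place $(\mathsf T_4,\mathsf M_4)$ on one pair and $(\mathsf T_5,\mathsf M_4+\mathsf T_6)$ on the other.

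Any three nodes obtain three of the $\mathsf T_i$, and hence $\mathsf M_3$. Any four nodes also meet a pair, and so obtain $\mathsf M_4$.

Now consider separate codes within $\gamma\boldsymbol\beta$. Let $s_0^{(k)},s_1^{(k)},s_2^{(k)}$ be half the total directed bandwidth given to message $k$ in the triangle and in the two pairs. Each of these bounds the entropy stored in its component. To see this, apply the chain rule and node regeneration along an order of the component and along the reverse order, and take the average. Hence

$$
s_0^{(3)}\ge3,\qquad s_1^{(3)}+s_2^{(3)}\ge3,\qquad s_0^{(4)}+s_1^{(4)}\ge1,\qquad s_0^{(4)}+s_2^{(4)}\ge1.
$$

Adding twice the first inequality to the other three gives $(2\cdot3+2+2)\gamma\ge11$. ∎

We next describe the system of Theorem 2. For $r\in[1:L]$, set

$$
e=2\ell L+1,\qquad b_r=e\,x^r,\qquad m_r=b_r+e,\qquad g=2m_L,
$$

$$
k_r=(L+r)g,\qquad\delta_r=\frac{b_1+\cdots+b_{r-1}}{Lg}.
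$$

The nonzero message sizes are $B_{k_r}=b_r$. The nodes are:

- a *center* $o$;
- a set $\mathcal X$ of $m_L$ *key nodes*;
- $L$ *clusters*, where cluster $r$ has a set $\mathcal H_r$ of $\ell$ *hubs* and a set $\mathcal V_r$ of $k_r-\ell-m_r$ *leaves*.

The center has a link of bandwidth $1$ to each key node and a link of bandwidth $\delta_r$ to each leaf in $\mathcal V_r$. Each hub in $\mathcal H_r$ has a link to each leaf in $\mathcal V_r$, of bandwidth

$$
m_L+|\mathcal V_r|\delta_r+b_1+\cdots+b_L.
$$

All other bandwidths are zero. The number of nodes exceeds $k_L$ and is at most

$$
\sum_rk_r\le2L^2g=4L^2e(x^L+1)\le24\ell L^3x^L.
$$

**Proposition 2.** *A linear code achieves this pair $(\mathbf B,\boldsymbol\beta)$.*

*Proof.* Work over a large finite field, and let one unit consist of $Lg$ field symbols.

*Encoding.* For each key node or leaf $j$, place an independent uniform key $\mathsf K_j$ on the link $\{o,j\}$, filling that link. For each $r$, use MDS codes to form:

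- pieces $\mathsf C_{r,j}$ of size $1$ for $j\in\mathcal X$, any $b_r$ of which determine $\mathsf M_{k_r}$;
- pieces $\mathsf C_{r,j}$ of size $\delta_r$ for $j\in\mathcal V_r$, any $Lg$ of which determine $(\mathsf M_{k_1},\ldots,\mathsf M_{k_{r-1}})$.

Let $\mathsf R$ be a further independent uniform vector of the same length as $\mathsf M$, and let $\theta_1,\ldots,\theta_L$ be distinct field elements. The *ciphertext* of cluster $r$ is

$$
\mathsf Y_r:=\big((\mathsf K_j+\mathsf C_{r,j}:j\in\mathcal X\cup\mathcal V_r),\ \mathsf R+\theta_r\mathsf M\big).
$$

Thus the keys of $\mathcal X$ are used in all $L$ ciphertexts. Each $\mathsf Y_r$ alone is independent of $\mathsf M$, while any two of them determine $\mathsf M$.

Using fresh randomness, distribute $\mathsf Y_r$ among the leaves in $\mathcal V_r$ by Shamir's scheme [21]. Any $\ell+1$ shares determine $\mathsf Y_r$, and any $\ell$ shares are uniform given $\mathsf Y_r$. Split each leaf's share into $\ell$ summands, uniformly subject to their sum. Place one summand on each link from that leaf to $\mathcal H_r$. This meets all the bandwidth constraints.

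*Secrecy.* If $\mathcal E=\mathcal H_r$ for some $r$, the eavesdropper sees a function of $\mathsf Y_r$ and of fresh randomness. This is independent of $\mathsf M$.

Otherwise $\mathcal E$ misses a hub of every cluster. It then misses a summand of every leaf outside $\mathcal E$, and it holds at most $\ell$ complete shares in each cluster. Everything it sees on hub links is therefore independent of $(\mathsf M,\mathsf R,(\mathsf K_j)_j)$. The rest of its view consists of keys $\mathsf K_j$, so the whole view is independent of $\mathsf M$.

*Recovery.* Let $|\mathcal A|=k_s$. Call cluster $r$ *open* if $\mathcal A$ contains more than $\ell$ of its leaves, in which case $\mathcal A$ knows $\mathsf Y_r$. Apart from key nodes and leaves of open clusters, $\mathcal A$ has at most $1+2\ell L=e$ members. Since $|\mathcal X|+e<g<k_s$, some cluster is open.

If two clusters are open, $\mathcal A$ recovers all of $\mathsf M$. Suppose that only cluster $r$ is open. Then $k_s\le|\mathcal V_r|+|\mathcal X|+e<k_r+g$, so $s\le r$.

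- If $s=r$, then $\mathcal A$ contains at least $k_r-|\mathcal V_r|-e\ge b_r$ key nodes.
- If $s<r$, then $\mathcal A$ contains at least $k_s-g\ge Lg$ leaves of $\mathcal V_r$.

In both cases, the keys of these nodes unmask enough pieces $\mathsf C_{r,j}$ to determine $\mathsf M_{k_s}$. ∎

**Proposition 3.** *This pair $(\mathbf B,\boldsymbol\beta)$ satisfies (3).*

*Proof.* Consider separate codes with $\sum_r\boldsymbol\beta^{(k_r)}\le\gamma\boldsymbol\beta$. Let $y_r$ be the average of $\beta^{(k_r)}_{oj}$ over $j\in\mathcal X$. Then $\sum_ry_r\le\gamma$.

Apply (4) to the $r$th code with $\mathcal E=\mathcal H_r$. Let $\mathcal A$ consist of $\mathcal V_r$ and the $m_r$ key nodes with the smallest $\beta^{(k_r)}_{oj}$. Then $\ell+|\mathcal A|=k_r$, and only the links to the center contribute to the residual bandwidths of $\mathcal A$. Hence

$$
b_r\le\gamma|\mathcal V_r|\delta_r+m_ry_r\overset{(a)}\le\frac{2\gamma b_r}{x-1}+\Big(1+\frac1{x-1}\Big)b_ry_r, \tag{8}
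$$

where $(a)$ uses $|\mathcal V_r|\le2Lg$, $\ b_1+\cdots+b_{r-1}\le b_r/(x-1)$ and $m_r=(1+x^{-r})b_r$. Dividing by $b_r$ and summing over $r$ gives

$$
L\le\gamma\Big(1+\frac{2L+1}{x-1}\Big)=\gamma\,\frac{x+2L}{x-1}.\qquad∎
$$

The zero bandwidths in this example are not essential. Raising them to a small $\eta>0$ adds at most $\gamma\eta n^2$ to the right side of (8).

We turn to the upper bounds.

**Proposition 4.** *Let $\lambda=\ell+1$ and $\Delta=2^{\ell+3}\lambda^2\log_2(16n)$. For every real $x\ge2$,*

$$
\Gamma(d,\ell)\le4\Big[2+(4\lambda+1)(1+\log_xn)+2\lambda x\big(2+\log_x(4\lambda\Delta)\big)\Big]. \tag{9}
$$

*Proof.* Let $(\mathbf B,\boldsymbol\beta)\in\mathcal R$ with $\boldsymbol\beta$ reciprocal. We apply Corollary 2, loading only those standard ports that are active under some $\mathcal E$.

*Step 1: the loads.* Divide $(0,P]$ into the blocks

$$
\mathcal Q_m=(x^m,x^{m+1}]\cap(0,P],\qquad m\in\mathbb Z,\ x^m<P,
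$$

and put $\mu_m=x^m/\lambda$.

Given $\mathcal E$, list the nodes outside $\mathcal E$ by nondecreasing $v_j(\mathcal E)$. Let $\mathcal A_m(\mathcal E)$ be the longest initial segment on which the $v_j(\mathcal E)$ sum to less than $\mu_m$. Let $a_m(\mathcal E)$ be its length. By (7),

$$
\sum_{j\in\mathcal A_m(\mathcal E)}\rho_j(\mathcal E)\le x^m. \tag{10}
$$

Lemma 1 therefore gives $\kappa(p)>a_m(\mathcal E)$ for all $p\in\mathcal Q_m$.

Call a port $\pi$ *idle* in block $m$ if $\Delta N_\pi c_\pi\le\mu_m$. For $p\in\mathcal Q_m$, give the idle ports load zero, and give the others the load

$$
u_\pi(p)=2\max_{\mathcal E:\ \pi\text{ active}}\ \min\Big\{\frac{c_\pi}{\mu_m},\ \frac1{\kappa(p)-a_m(\mathcal E)}\Big\}. \tag{11}
$$

*Step 2: feasibility.* Fix $p\in\mathcal Q_m$ and $\mathcal E$. Write $\kappa=\kappa(p)$, $a=a_m(\mathcal E)$, $\mu=\mu_m$, and

$$
y_j=\min\Big\{\frac{v_j(\mathcal E)}{\mu},\ \frac1{\kappa-a}\Big\},\qquad j\notin\mathcal E.
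$$

These numbers are nondecreasing along the list.

Consider the $(a+1)$st node of the list. If its minimum is attained by the first term, the same holds for all earlier nodes. The first $a+1$ values $y_j$ then sum to at least $1$, by the maximality of $a$. Otherwise, the values in positions $a+1,\ldots,\kappa$ all equal $1/(\kappa-a)$. In both cases, any $\kappa$ of the $y_j$ sum to at least $1$.

We next bound the total capacity of the ports that are active under $\mathcal E$ and idle. Those of capacity at most $\mu/(4n)$ contribute at most $\mu/4$. The others have capacities in $(\mu/(4n),\mu]$, so they lie in at most $\log_2(16n)$ classes. An idle port of class $s$ has $N_\pi\le\mu/(\Delta2^s)$. By Lemma 3, the active idle ports of class $s$ have total capacity at most

$$
2^{s+1}\cdot2^\ell\lambda^2\frac{\mu}{\Delta2^s}=\frac{\mu}{4\log_2(16n)}.
$$

The overall total is thus at most $\mu/2$.

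It follows that the nodes whose active port is idle have $\sum_jy_j\le1/2$. Every other node outside $\mathcal E$ has $u_j(\mathcal E)\ge2y_j$, by (11). So $\mathbf u(p)$ is $\kappa$-feasible.

*Step 3: the total load on one port.* Fix $\pi$, write $c=c_\pi$ and $N=N_\pi$, and let $I_m=\int_{\mathcal Q_m}u_\pi(p)\,dp$. Every block falls under at least one of the following cases.

(i) *$x^{m+1}\le c$.* These blocks lie in $(0,c]$, and $u_\pi(p)\le2$. Together they contribute at most $2c$.

(ii) *$c<x^{m+1}\le Nc/4$.* There are at most $1+\log_xn$ such blocks. For one of them, choose $\mathcal E$ to maximize $a=a_m(\mathcal E)$ among the sets under which $\pi$ is active. Then $u_\pi(p)\le2/(\kappa(p)-a)$ throughout $\mathcal Q_m$, so this one set $\mathcal E$ controls the whole block.

Under $\mathcal E$, at least $N$ nodes have an active port in the class of $\pi$. Each of these nodes has $c/2<v_j(\mathcal E)<2c$. At most $2\mu_m/c\le N/2$ of them belong to $\mathcal A_m(\mathcal E)$. Let $\mathcal X$ be the set of the remaining ones. Then $|\mathcal X|\ge N/2$, and (7) gives $\rho_j(\mathcal E)\le2\lambda c$ on $\mathcal X$. Hence

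$$
I_m\le2\int_{\mathcal Q_m}\frac{dp}{\kappa(p)-a}\overset{(a)}\le2\Big(2\lambda c+\frac{x^{m+1}}{|\mathcal X|}\Big)\le(4\lambda+1)c.
$$

In $(a)$, the part of $\mathcal Q_m$ with $\kappa(p)-a\le|\mathcal X|$ is bounded by (5) with $\sigma=x^m$, which (10) allows. On the other part, the integrand is less than $1/|\mathcal X|$.

(iii) *$x^{m+1}>Nc/4$.* Here $\pi$ is idle unless $x^m<\lambda\Delta Nc$. So at most $2+\log_x(4\lambda\Delta)$ of these blocks contribute. For each of them, (11) gives

$$
I_m\le\frac{2c\,x^{m+1}}{\mu_m}=2\lambda xc.
$$

Adding the three cases shows that $c_\pi^{-1}\int_0^Pu_\pi(p)\,dp$ is at most the bracket in (9). A link $\{i,j\}$ is used by at most one direct port and one pooled port of each end, each with weight at most $\beta_{ij}$. Corollary 2 now gives (9). ∎

**Proposition 5.** *$\Gamma(d,\ell)\le16\ln(4n)\log_2(16n)$ for all $0\le\ell<d$.*

*Proof.* Let $(\mathbf B,\boldsymbol\beta)\in\mathcal R$ with $\boldsymbol\beta$ reciprocal. For each node $j$ and each $D=2^s$ with $s\in\mathbb Z$, define a port of *scale* $D$. Its capacity is $D/2$. Its weight on $i$ is $\min\{\beta_{ij},D\}$ if $\beta_{ij}\ge D/(2n)$, and zero otherwise. Omit the port if its weights sum to less than $D/2$.

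If $j\notin\mathcal E$ and $\rho_j(\mathcal E)\ge D$, this port exists and is safe. Indeed, truncating the bandwidths at $D$ leaves a total of at least $D$ outside $\mathcal E$, and the discarded links carry at most $D/2$.

At position $p$, put load $4D/p$ on every port whose scale satisfies $p/(4n)<D\le p$. Let $\mathcal A$ be a set of $\kappa(p)$ nodes outside $\mathcal E$. By (4),

$$
\sum_{j\in\mathcal A}\min\{\rho_j(\mathcal E),p\}\ge p.
$$

Nodes with $\rho_j(\mathcal E)\le p/(2n)$ contribute at most $p/2$ to this sum. Every other node of $\mathcal A$ has a safe loaded port of scale greater than $\frac12\min\{\rho_j(\mathcal E),p\}$. These scales sum to at least $p/4$, so the loads are $\kappa(p)$-feasible.

A port of scale $D$ is loaded only for $p\in[D,4nD)$, where $u_\pi/c_\pi=8/p$. This ratio integrates to at most $8\ln(4n)$. The weights that the ports of $j$ put on $i$ sum to at most

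$$
\sum_{D\le2n\beta_{ij}}\min\{\beta_{ij},D\}\le\beta_{ij}\log_2(16n).
$$

Counting both ends of each link and applying Corollary 2 gives the bound. ∎

The theorems now follow. Propositions 2 and 3 prove Theorem 2. Propositions 1 and 5 prove parts 1 and 3 of Theorem 1.

For the lower bound in (2), fix $\epsilon\in(0,1)$ and take

$$
x=\lceil\ln d\rceil,\qquad L=\lfloor(1-\epsilon)\ln d/\ln x\rfloor.
$$

For large $d$ we have $24\ell L^3x^L\le d+1$, and $L/x\to0$. Theorem 2 then gives $\Gamma(d,\ell)\ge(1-\epsilon-o(1))\ln d/\ln\ln d$, and $\epsilon$ is arbitrary.

For the upper bound in (2), take $x=\ln n/(\ln\ln n)^2$ in (9). Then $\log_xn=(1+o(1))\ln d/\ln\ln d$. For fixed $\ell$ we have $\log_x(4\lambda\Delta)=O(1)$, so the last term in (9) is of smaller order. Since $4(4\lambda+1)=16\ell+20$, Theorem 1 is proved. ∎

## V. Concluding Remarks

With $n=d+1$ nodes and reciprocal links, the optimality theorem of [1] survives up to a factor of $2$ when there is no eavesdropper. With a fixed positive number of eavesdropped nodes, the best possible factor has order $\log d/\log\log d$. In our construction the loss arises because each message has its own worst eavesdropper. Separate codes must pay for each of these on the same links, whereas a joint code pays once.

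We have not determined the leading constant in (2), or the value of $\sup_d\Gamma(d,0)$, which lies in $[11/10,2]$. When $\ell$ may grow with $d$, our results place $\max_\ell\Gamma(d,\ell)$ between the orders $\log d/\log\log d$ and $\log^2d$. Systems with $n>d+1$, and systems with additional storage constraints, are not treated here.

## Appendix: Proof of the Port Lemma

The construction combines ramp secret sharing [22] with coset coding [23]. Let $k=\ell+\kappa$, and let $\tau>n$ be an integer. Put $U_\pi=\lfloor\tau u_\pi\rfloor$ and $U_j(\mathcal E)=\lfloor\tau u_j(\mathcal E)\rfloor$. By feasibility, any $\kappa$ of the numbers $U_j(\mathcal E)$ with $j\notin\mathcal E$ sum to at least $\tau-n$. We work over a sufficiently large finite field $\mathbb F$.

*Writing on a port.* Let $\pi$ have owner $j$. Put $t_i=\lceil\tau u_\pi w_\pi(i)/c_\pi\rceil$ and $t=\sum_it_i$, so that $t\ge U_\pi$. To write $U_\pi$ symbols on $\pi$, use them as the highest $U_\pi$ coefficients of a polynomial of degree less than $t$. Choose the other $t-U_\pi$ coefficients uniformly and independently. Evaluate the polynomial at $t$ distinct points, and place $t_i$ of the values on the link $\{i,j\}$.

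Node $j$ holds all $t$ values and can recover the symbols. If $\pi$ is safe under $\mathcal E$, then $\mathcal E$ holds at most $t-U_\pi$ values. These are uniform whatever symbols were written.

*The code.* Fix distinct $\xi_1,\ldots,\xi_n\in\mathbb F$. For $z\in[1:\max_\pi U_\pi]$, let $\mathcal F_z$ be the space of polynomials of degree less than $k$ that vanish at $\xi_j$ whenever node $j$ has no port with $U_\pi\ge z$. Let $\mathcal F=\bigoplus_z\mathcal F_z$.

To store $\mathsf F=(\mathsf F_z)\in\mathcal F$, consider each pair $(j,z)$ for which $j$ has a port with $U_\pi\ge z$. Split $\mathsf F_z(\xi_j)$ into summands, uniformly subject to their sum, with one summand for each such port. Each port $\pi$ receives exactly $U_\pi$ symbols, which are written on it as above. All random choices are independent.

Every node $j$ knows $\mathsf F_z(\xi_j)$ for all $z$, so any $k$ nodes recover $\mathsf F$. The link $\{i,j\}$ carries $\tau\Lambda(\mathbf u)_{ij}+O(1)$ symbols as $\tau\to\infty$.

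*The eavesdropper's view.* For a given $\mathcal E$, let

$$
\mathcal D_z=\mathcal E\cup\{j\notin\mathcal E:U_j(\mathcal E)<z\},
$$

$$
\mathcal F_{\mathcal E}=\{F\in\mathcal F:\ F_z(\xi_j)=0\text{ for all }z\text{ and all }j\in\mathcal D_z\}.
$$

If $j\notin\mathcal D_z$, one summand of $\mathsf F_z(\xi_j)$ is written on a safe port, and the other summands are jointly uniform. The conditional distribution of $\mathsf W_{\mathcal E}$ given $\mathsf F$ therefore depends only on the values $\mathsf F_z(\xi_j)$ with $j\in\mathcal D_z$. Equivalently, it depends only on the coset $\mathsf F+\mathcal F_{\mathcal E}$.

The set $\mathcal D_z$ contains every node at which the definition of $\mathcal F_z$ imposes a zero. Hence

$$
\dim\mathcal F_{\mathcal E}=\sum_z(k-|\mathcal D_z|)^+=\sum_z\big(\kappa-\#\{j\notin\mathcal E:U_j(\mathcal E)<z\}\big)^+.
$$

The $z$th term counts how many of the $\kappa$ smallest numbers $U_j(\mathcal E)$, $j\notin\mathcal E$, are at least $z$. So $\dim\mathcal F_{\mathcal E}$ is the sum of these $\kappa$ numbers, which is at least $\tau-n$.

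*Embedding the message.* Choose a linear map $\phi:\mathcal F\to\mathbb F^{\tau-n}$ whose restriction to every $\mathcal F_{\mathcal E}$ is onto. Such a map exists when $\mathbb F$ is large, since it suffices that finitely many nonzero determinant polynomials in its entries do not vanish.

Given a uniform message $\mathsf M_k\in\mathbb F^{\tau-n}$, draw $\mathsf F$ uniformly from $\phi^{-1}(\mathsf M_k)$. Then $\mathsf F$ is uniform on $\mathcal F$, and $\phi(\mathsf F)$ is uniform on each coset of $\mathcal F_{\mathcal E}$. Thus $\mathsf M_k$ is independent of that coset, and hence of $\mathsf W_{\mathcal E}$. In a link code this is the repair secrecy requirement. Any $k$ nodes recover $\mathsf M_k=\phi(\mathsf F)$.

Normalizing by $\tau\log|\mathbb F|$ and letting $\tau\to\infty$ gives $(\mathbf e_k,\Lambda(\mathbf u))\in\mathcal R$. ∎
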